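# The Instance-Optimal Price of Corruption in Stochastic Dueling Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study dueling bandits with a Condorcet winner when an adaptive adversary reverses an unknown number $C$ of comparisons, $C_1$ of which involve the winner. The known cost of this corruption is $O(K^2C_1/\Delta_{\min})$ with high probability and $O(C_1)$ in expectation. We show that the optimal cost per reversal is exactly $2\kappa$, where $\kappa\le1$ is an explicit function of the preference matrix that can be of order $1/K$. Our algorithm attains this price up to a factor $1+\epsilon$ on every instance, both in expectation and with high probability, and it keeps logarithmic regret. Its bound has an additive term of order $\Delta_{\min}^{-2}$, which we prove necessary. A second algorithm pays $(2+\epsilon)C_1$ with high probability and has no such term.

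**Keywords:** Dueling Bandits, Adversarial Corruptions, Instance Optimality, High-Probability Regret

## 1. Introduction

A dueling bandit algorithm learns from comparisons between pairs of arms. In search and recommendation these comparisons come from users, and some may be fraudulent. Agarwal, Agarwal and Patil (2021) modeled fraud by an adversary who reverses outcomes. They proved a high-probability regret bound that is logarithmic in the horizon and linear in the number of reversals. Saha and Gaillard (2022) showed that, in expectation, each reversal costs at most an absolute constant. A lower bound for two arms shows that this order is optimal in the worst case.

With more than two arms, an adversary who wants to promote an arm must hide all of its defeats, including those against other suboptimal arms. This suggests a sharper question: on a given preference matrix, how much regret can one reversal cause? We answer it for every matrix with a Condorcet winner.

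### 1.1. Problem (Informal)

There are $K$ arms, and arm $i$ beats arm $j$ with unknown probability $\frac12+M_{ij}$. Arm 1 is the Condorcet winner, so $\Delta_i:=M_{1i}>0$ for $i\ne1$. In each round the adversary sees the outcomes of all comparisons and flips some of them. The learner then plays a pair $(u^t,v^t)$ and sees its possibly flipped outcome. The regret is $\mathcal R^T=\sum_{t\le T}(\Delta_{u^t}+\Delta_{v^t})$.

Let $C$ be the total number of flips and $C_1$ the number involving arm 1. Put $H=\sum_{i\ne1}1/\Delta_i$ and $\Delta_{\min}=\min_{i\ne1}\Delta_i$.

### 1.2. Overview of Results

Define the *total margin of defeat* of arm $i$, and the largest ratio of gap to margin:
$$\rho_i=\sum_{j}(M_{ji})_+\ \ge\Delta_i,\qquad \kappa=\max_{i\ne1}\frac{\Delta_i}{\rho_i}\le1 .$$
Disguising arm $i$ as the winner takes about $\rho_i$ flips per round and causes regret $2\Delta_i$ per round. Accordingly, let
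$$P(C,T)=\max\Big\{\sum_{i\ne1}\Delta_ix_i:\ x\ge0,\ \sum_{i\ne1}x_i\le T,\ \sum_{i\ne1}\rho_ix_i\le C\Big\}\ \le\ \kappa C .$$

**Theorem 1 (Informal).** *For every fixed $\epsilon>0$, an algorithm that knows neither the matrix nor the corruption level has regret at most*
$$(2+\epsilon)\min\{C_1,\,P(C,T)\}+\widetilde O\Big((K^3+\kappa^{-2})\sum_{i\neq 1}\frac{K^2}{\Delta_i^{2}}\Big)+O(\lambda H\ln T).$$
*Here $\lambda=O(1)$ for a bound in expectation, and $\lambda=O(\ln\frac{K\ln T}{\delta})$ for a bound with probability $1-\delta$.*

Theorem 2 gives a second algorithm with no additive term. The table compares the bounds for fixed $\epsilon$. Every row also has the term $O(\lambda H\ln T)$.

| | Guarantee | Corruption term | Additive term |
|---|---|---|---|
| Agarwal et al. (2021) | high probability | $O(K^2C_1\ln(1/\delta)/\Delta_{\min})$ | $\widetilde O(K^2\sum_i\Delta_i^{-2})$ |
| Saha and Gaillard (2022) | expectation | $4C_1$ | none |
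| Theorem 1 | both | $(2+\epsilon)\min\{C_1,P(C,T)\}$ | as above |
| Theorem 2 | both | $(2+\epsilon)C_1$ | none |

Two examples show the gain from $P(C,T)$.

- Let $K$ be even, let every margin be $\pm1/4$, and let the suboptimal arms form a regular tournament. Then $\kappa=2/K$, so the corruption term falls by a factor of order $K$ when the flips involve the winner.
- Let $M_{ij}=(j-i)/(2K)$, which is transitive. Then $\rho_i\ge K\Delta_i^2$, so $P(C,T)\le\sqrt{CT/K}$ by Cauchy–Schwarz. This is below $C$ once $C>T/K$.

The price is optimal on **every** matrix (Theorem 9). For $\ln T\ll C\le\Delta_{\min}T$, any algorithm with logarithmic uncorrupted regret can be forced to lose $(2-o(1))\kappa C$. For larger budgets, $2P(C,T)$ is optimal within a factor of two.

Agarwal et al. asked whether transitivity assumptions improve the corruption term. Under a total order the second-best arm loses only to the winner, so $\kappa=1$. Transitive instances therefore have the largest possible price per flip.

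Finally, Theorem 10 shows that any $O(\kappa C)$ guarantee needs an additive term of order $\Delta_{\min}^{-2}$. It also shows that no single algorithm has the guarantees of both Theorems 1 and 2.

### 1.3. Related Work

Lykouris et al. (2018) introduced corrupted stochastic bandits. We use randomized epochs with fresh estimates, as in Gupta et al. (2019), and fixed epoch lengths with most plays given to the leader, as in Hu and Chen (2025). The anchor arm and the disguising adversary come from Agarwal et al. (2021). To our knowledge, theirs was the best high-probability bound in this model.

Saha and Gaillard (2022) combine the self-play reduction of Ailon et al. (2014) with Tsallis-INF (Zimmert and Seldin, 2021). Their regret is half of $\mathcal R^T$, which explains the constant in the table. Akash et al. (2026) give best-of-both-worlds bounds for multi-dueling feedback, and Di et al. (2025) treat flipped labels in a parametric contextual model. Our second algorithm adds a bonus to that of Saha and Gaillard, and its new content is the high-probability guarantee. Such bonuses go back to Auer et al. (2002) and appear with Tsallis regularizers in Zhao et al. (2025).

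The quantity $\rho_i$ is the score in Tideman's (1987) simplification of Dodgson's voting rule. Comparisons among suboptimal arms are known to help without corruption, both for regret (Komiyama et al., 2015) and for identification (Karnin, 2016; Saad et al., 2026).

Alternating between finding a candidate and testing it appears in Karnin (2016), Lee et al. (2021) and Jin and Zhou (2026). Jin and Zhou also sample a rival less often as evidence against it grows. They show that a uniform corruption coefficient for Gaussian bandits must be at least 2. Inverse moments of a corruption-compensated estimate, the tool behind our Lemma 7, are also used by Zhao and Tan (2026).

### 1.4. Organization

Section 2 defines the model and Section 3 the algorithms. Section 4 contains the regret analysis, Section 5 the lower bounds, and Section 6 the conclusion. The appendices hold the martingale tools and two deferred proofs.

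## 2. Problem Setting

Let $K\ge2$ and $T\ge3$. The matrix $M\in[-\frac12,\frac12]^{K\times K}$ is antisymmetric, and $\Delta_1=0$. Round $t$ has three steps.

1. Independently of the past, nature draws $Z^t_{ij}\sim\mathrm{Bernoulli}(\frac12+M_{ij})$ for $i<j$ and sets $Z^t_{ji}=1-Z^t_{ij}$.
2. The adversary sees the past and $Z^t$. It flips the outcomes of some pairs, producing $\widetilde Z^t$.
3. The learner draws $(u^t,v^t)$ with fresh randomness and observes $\widetilde Z^t_{u^tv^t}$.

Each flip of an unordered pair counts once in $C$, whether or not the pair is played. Both $C$ and $C_1$ are random and unknown to the learner. We write $X^t_{ij}=\widetilde Z^t_{ij}-\frac12$ for $i\ne j$, and $X^t_{ii}=0$.

**Remark.** Let $Q(C,T)=\max_{i\ne1}\Delta_i\min\{T,C/\rho_i\}$, the value of the best single-arm solution. Then
$$\min\{\kappa C,\Delta_{\min}T\}\le Q\le P\le2Q. \tag{1}$$
For $C>0$, the last inequality follows from $\Delta_i\le Q\,(1/T+\rho_i/C)$. If $C\le\Delta_{\min}T$, then $P=Q=\kappa C$. Scaling a feasible solution and using $\Delta_i\le\rho_i$ gives $P(\alpha C+y,T)\le\alpha P(C,T)+y$ for $\alpha\ge1$ and $y\ge0$.

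## 3. Algorithms

Both algorithms take parameters $\epsilon\in(0,1/10]$ and $\lambda\ge100$.

The first algorithm mostly plays an anchor arm against itself. Each epoch has a *survey*, which estimates the whole matrix and selects the arm with the smallest estimated total margin of defeat. An *audit* then keeps that anchor for as long as it appears to beat every other arm. The audit maintains a discounted credit $W_j$ against each opponent $j$ and samples $j$ less often as the credit grows.

If the pair $\{i,j\}$ has probability $p$ in round $t$, let $Y^t_{ij}=X^t_{ij}/p$ when it is played and $Y^t_{ij}=0$ otherwise.

> **Algorithm 1: Survey and Audit**
>
> Choose $a_0$ arbitrarily. For epochs $k=1,2,\dots$:
>
> 1. Set $\eta_k=\epsilon(1+\epsilon)^{-k}$, $L_k=\lambda\ln(K/\eta_k)$, $N_k=\lceil K^2L_k/\eta_k^3\rceil$ and $s_k=\epsilon N_k$.
> 2. *Survey.* For $N_k$ rounds, play each pair $i<j$ with probability $\eta_k/K^2$, and otherwise play $(a_{k-1},a_{k-1})$. Let $\widehat M_{ij}$ be the average of $Y_{ij}^t$ over these rounds.
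> 3. Choose $a=a_k\in\arg\min_i\sum_{j\ne i}(\widehat M_{ji}-\eta_k)_+$.
> 4. Set $s\leftarrow s_k$ and $W_j\leftarrow s_k(\widehat M_{aj}-\eta_k)$ for $j\ne a$.
> 5. *Audit.* While $\min_jW_j\ge F:=\eta_ks_k(s/s_k)^{3/4}$:
>    - play each $(a,j)$ with probability $p_j=\lambda s/\min\{W_j,s\}^2$, and otherwise play $(a,a)$;
>    - set $W_j\leftarrow(1-1/s)W_j+Y^t_{aj}$ for all $j\ne a$, and then $s\leftarrow s+1$.

Write $r=s/s_k$. In every audit round, $\min\{W_j,s\}\ge F\ge\eta_ks_k\ge\lambda$. Hence
$$\sum_jp_j\le\frac{\eta_k}{2\epsilon\sqrt r}\le\frac12,\qquad \frac1{p_j}\le\min\Big\{\frac{W_j}{\lambda},\frac{W_j^2}{\lambda s}\Big\}. \tag{2}$$
So the probabilities are valid, and every update leaves the credits positive.

The second algorithm uses the regularizer $\psi(p)=2(\sum_i\sqrt{p_i}-1)$ on the probability simplex.

> **Algorithm 2: Optimistic Self-Play**
>
> Set $S^0=0\in\mathbb R^K$. For $t=1,2,\dots$:
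>
> 1. Set $s=t+2K\lambda$ and $\beta_t=\sqrt{\lambda s}$.
> 2. Let $p=p^t$ minimize $\langle p,S^{t-1}\rangle-\beta_t\psi(p)$, and let $\pi_i=(1-K\lambda/s)p_i+\lambda/s$.
> 3. Draw $u\sim\pi$ and $v\sim p$ independently, and play $(u,v)$.
> 4. Set $\ell_i=\mathbf 1\{u=i\}X^t_{vi}/\pi_i$, $\;b_i=\sqrt{\lambda(1-p_i)/(s\pi_i)}$ and $S^t=S^{t-1}+\ell-b$.

## 4. Regret Analysis

In the upper bounds and their proofs, $O(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants. For $\delta\in(0,1)$ and a sufficiently large absolute constant $c_0$, put
$$\lambda_\delta=\frac{c_0}{\epsilon}\ln\frac{K\ln T}{\epsilon\delta},\qquad B=\frac{K^2\lambda}{\epsilon^5}\ln^2\Big(\frac{K}{\epsilon\Delta_{\min}}\Big)\sum_{i\ne1}\frac1{\Delta_i^2}.$$

**Theorem 1.** *If $\lambda\ge\lambda_\delta$, then with probability at least $1-\delta$, Algorithm 1 satisfies both*
$$\mathcal R^T\le(2+O(\epsilon))\,P(C,T)+O\big((K^3+\kappa^{-2})B+\lambda H\ln T\big),$$
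$$\mathcal R^T\le(2+O(\epsilon))\,C_1+O(B+\lambda H\ln T).$$
*For every $\lambda\ge100$, both inequalities hold with $\mathcal R^T$, $C$ and $C_1$ replaced by their expectations.*

**Theorem 2.** *If $\lambda\ge\lambda_\delta$, then with probability at least $1-\delta$, Algorithm 2 satisfies*
$$\mathcal R^T\le(2+O(\epsilon))\,C_1+O(\epsilon^{-1}\lambda H\ln T).$$
*For every $\lambda\ge100$, the inequality holds in expectation.*

We prove Theorem 1 here and Theorem 2 in Appendix B.2. We first charge the rounds with a suboptimal anchor to the adversary's flips, and then bound the cost of exploration.

**Notation.** Call an event *negligible* if its probability is at most $(K\epsilon^{-1}\ln T)^{O(1)}e^{-\Omega(\epsilon\lambda)}$. Write $A\preceq A'$ if $\mathbb EA\le\mathbb EA'$ and also $A\le A'$ outside a negligible event.

At most $\epsilon^{-1}\ln T$ surveys finish by time $T$, so such relations can be summed over epochs and arms. The union of all exceptional events below has probability at most $\delta$ when $\lambda\ge\lambda_\delta$. Statements about an audit are proved conditionally on the history at its start, and all processes stop at round $T$.

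Let $\mathbb E_t$ denote expectation given rounds $1,\dots,t-1$, and let $\overline{\mathcal R}=\sum_t\mathbb E_t[\Delta_{u^t}+\Delta_{v^t}]$. Any $z\in[0,1]$ satisfies $\mathbb E_te^{\epsilon z}\le e^{\epsilon(1+\epsilon)\mathbb E_tz}$. Markov's inequality therefore gives
$$\mathcal R^T\preceq(1+\epsilon)\overline{\mathcal R}+\lambda. \tag{3}$$

If a pair has probability $p\le1/2$, then
$$Y_{ij}^t=M_{ij}+\xi+d,\qquad \mathbb E_t\xi=0,\quad|\xi|\le\frac1p,\quad\mathbb E_t\xi^2\le\frac1{4p}, \tag{4}$$
where $d=\widetilde Z^t_{ij}-Z^t_{ij}$, so $|d|$ indicates a flip. Indeed, $\xi=(Y^t_{ij}-X^t_{ij})+(Z^t_{ij}-\frac12-M_{ij})$. The first summand has mean zero and variance $\frac14(\frac1p-1)$ even given the adversary's move.

The schedule satisfies $N_{k+1}\le(1+O(\epsilon))N_k$ and $N_{k+1}\le2N_k$. For $0<\gamma\le\epsilon$ and $b\in\{1,2\}$, a geometric sum gives
$$\sum_{k:\eta_k\ge\gamma}\eta_k^{3-b}N_k=O\Big(\frac{K^2\lambda\ln(K/\gamma)}{\epsilon\gamma^b}\Big). \tag{5}$$

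Call a completed survey $k$ *inaccurate* if, for some pair, the terms $\xi$ in (4) sum to more than $\eta_kN_k$ in absolute value. For bookkeeping, add $K^2N_k/\eta_k$ fictitious flips to every pair in such a survey. Let $f^k_{ij}$ count the real and fictitious flips of $\{i,j\}$ in survey $k$.

**Lemma 3.** *After every survey, $|\widehat M_{ij}-M_{ij}|\le\eta_k+f^k_{ij}/N_k$ for all pairs. The expected total number of fictitious flips is at most $e^{-\lambda}$.*

**Proof.** The first claim follows from (4) for an accurate survey, and from $|\widehat M_{ij}-M_{ij}|\le K^2/\eta_k$ otherwise.

With $p=\eta_k/K^2$, (4) gives $\mathbb E_te^{\pm2p\eta_k\xi}\le e^{p\eta_k^2}$. So survey $k$ is inaccurate with probability at most $K^2e^{-N_kp\eta_k^2}\le K^2(\eta_k/K)^\lambda$. Since $N_k\le2\lambda K^3/\eta_k^4$, the expected number of fictitious flips is at most $\sum_k\lambda(\eta_k/K)^{\lambda-9}$. This is at most $e^{-\lambda}$, because $\eta_k/K\le1/20$ and $\sum_k\eta_k=1$. ■

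From now on, $C$ and $C_1$ include the fictitious flips. This changes their values only on a negligible event, and their expectations by less than one.

The next lemma shows what it costs to install a suboptimal anchor. No pair is counted twice on its right-hand side, which is what makes the final constant exact.

**Lemma 4.** *If $a=a_k\ne1$ and $1\in J\subseteq[K]\setminus\{a\}$, then*
$$N_k\sum_{j\in J}(M_{ja}-2\eta_k)\le\sum_{j\ne1}f^k_{1j}+\sum_{j\in J\setminus\{1\}}f^k_{ja}.$$

**Proof.** Drop the index $k$. In step 3 the score of $a$ is at most that of arm 1. Lemma 3 and $M_{j1}<0$ give
$$(\widehat M_{1a}-\eta)_++\sum_{j\in J\setminus\{1\}}\Big(M_{ja}-2\eta-\frac{f_{ja}}N\Big)\le(-\widehat M_{1a}-\eta)_++\sum_{j\ne1,a}\frac{f_{1j}}N .$$
Every real $z$ satisfies $(z-\eta)_+-(-z-\eta)_+\ge z-\eta$. Apply this to $z=\widehat M_{1a}\ge M_{1a}-\eta-f_{1a}/N$. ■

To prove both bounds of Theorem 1 together, let $(w,C_\star,m)$ be either $(\Delta,C_1,1)$ or $(\rho,C,K)$. Call survey $k+1$ *exempt* if $a_k\ne1$ and $w_{a_k}<2m\eta_k/\epsilon$. The first survey is also exempt. Let $x_i$ count the rounds with anchor $i$ outside exempt surveys.

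**Lemma 5.** *We have $\sum_{i\ne1}w_ix_i\preceq(1+O(\epsilon))C_\star$. The anchor's gap, summed over the rounds of exempt surveys, is $O(m^3B)$.*

**Proof.** Fix $k$ with $a=a_k\ne1$. Take $J=\{1\}$ if $w=\Delta$, and $J=\{j:M_{ja}>0\}$ if $w=\rho$. Then $w_a=\sum_{j\in J}M_{ja}$ and $|J|\le m$. Let $f^k_\star$ be the contribution of survey $k$ to $C_\star$.

If survey $k+1$ is not exempt, Lemma 4 gives $(1-\epsilon)w_aN_k\le f^k_\star$. Thus $w_aN_{k+1}\le(1+O(\epsilon))f^k_\star$.

If it is exempt, then $\Delta_aN_{k+1}\le4m\eta_kN_k/\epsilon$ and $\eta_k>\epsilon\Delta_{\min}/(2m)$. The second claim now follows from (5) and $N_1=O(B)$.

Now suppose that audit $k$ plays at least one round, and fix $j\in J$. By Lemma 3 the initial credit satisfies $1\le W_j(0)\le\epsilon f^k_{aj}$. Let $g_j(n)$ count the flips of $\{a,j\}$ in the first $n$ audit rounds. By (4),
$$W_j(n)+M_{ja}n\le W_j(0)+g_j(n)+\sum_{\text{first $n$ rounds}}\Big(\xi-\frac{W_j}{s}\Big).$$
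By (2), $|\xi|\le W_j/\lambda$ and $\mathbb E_t\xi^2\le(W_j/s)W_j/\lambda$. Apply Lemma 11 of Appendix A with $V=W_j$, $G=M_{ja}n$, $D=W_j(0)+g_j$ and $\Lambda=\lambda$, freezing the processes when the audit stops. The audit's length $\tau_k$ then satisfies
$$M_{ja}\tau_k\preceq(1+\epsilon)\big(\epsilon f^k_{aj}+g_j(\tau_k)\big).$$
Sum over $j\in J$ and over $k$, and add the bounds for the surveys. Only flips counted in $C_\star$ are charged, each at most $1+O(\epsilon)$ in total. ■

We turn to exploration. A round with anchor $a$ contributes at most $2\Delta_a$ plus an *overhead* to $\overline{\mathcal R}$. The overhead is $\eta_k/2$ in survey $k$ and $\sum_jp_j\Delta_j$ in an audit.

Let $\omega_k$ be the total overhead of audit $k$ and survey $k+1$, and let $n_k$ be their total number of rounds. Survey $k+1$ contributes at most $\eta_kN_k$. By (2), the first $n$ audit rounds contribute at most
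$$\frac{\eta_k}{\epsilon}\sqrt{s_kn}\le\eta_kN_k\sqrt r,\qquad\text{where } r=1+n/s_k. \tag{6}$$

**Lemma 6.** *On every sample path, $\sum_k(\omega_k-\epsilon\Delta_{\min}n_k)_+=O(B)$.*

**Proof.** The overhead per round is at most $\eta_k/\epsilon$, so the summand vanishes if $\eta_k\le\epsilon^2\Delta_{\min}$. Otherwise, (6) and the AM–GM inequality give
$$\omega_k\le\frac{\eta_k}\epsilon\sqrt{s_k\tau_k}+\eta_kN_k\le\epsilon\Delta_{\min}\tau_k+\frac{2\eta_k^2N_k}{\epsilon^2\Delta_{\min}}.$$
Apply (5) with $b=1$. ■

A sharper bound is needed when $a_k=1$. The *states* of an audit are the values $(s,W)$ at its start and after each of its rounds. In each state define, for $j\ne1$,
$$U_j=W_j+2\eta_ks_k+\epsilon f^k_{1j}+g_j,\qquad\Gamma_j=\Delta_js/U_j,$$
where $g_j$ counts the flips of $\{1,j\}$ so far in the audit. Thus $U_j$ is the credit with the corruption refunded. Lemma 3 gives $U_j\ge\Delta_js_k$ initially. The next lemma, proved in Appendix B.1, says that $U_j$ rarely falls far below $\Delta_js$.

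**Lemma 7.** *Let $a_k=1$, $j\ne1$ and $q=\lambda/4$.*

*(a) For $z>0$ and $r_0\ge1$, the probability that some state has $r\ge r_0$ and $\Gamma_j\ge12zr^{1/4}$ is at most $(zr_0^{1/4})^{-q}$.*

*(b) If $r_k$ is the final value of $r$, then $\sum_{\text{audit rounds}}(1+\Gamma_j^2)/s\preceq O(1+\ln r_k)$.*

**Lemma 8.** *For $\theta\in\{\epsilon,\epsilon\kappa\}$,*
$$\sum_{k:a_k=1}\omega_k\preceq O\big(\theta C_1+(\epsilon/\theta)^2B+\lambda H\ln T\big).$$

**Proof.** Call a state *weak* if $W_j<\max\{F,U_j/2\}$ for some $j$. Let $I_k$ be the value of $\eta_kN_k\sqrt r$ in the last weak state of audit $k$, or zero if there is none.

*Step 1: reduction to $I_k$.* By (6), the rounds before the last weak state have overhead at most $I_k$. A round played from that state has overhead at most $1\le I_k$. Survey $k+1$ occurs only if the audit ends in a weak state, so it also has overhead at most $I_k$.

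In a state that is not weak,
$$\Delta_jp_j\le\frac{\lambda\Delta_j}{s}+\frac{4\lambda\Delta_js}{U_j^2}\le\frac{4\lambda}{\Delta_j}\cdot\frac{1+\Gamma_j^2}{s}.$$
Lemma 7(b) gives $\omega_k\preceq3I_k+O(\lambda H(1+\ln r_k))$.

At most one audit is interrupted by the horizon, and for it the last term is $O(\lambda H\ln T)$. Every other audit has $I_k=\eta_kN_k\sqrt{r_k}$. For those, put $y_k=\max\{1,\lambda H/(\eta_kN_k)\}$. The inequality $1+\ln r\le2\sqrt r/y+2\ln y$ gives
$$\lambda H(1+\ln r_k)\le2I_k+2\lambda H\ln y_k .$$
Since $y_k\le\max\{1,H\eta_k^2\}$, we have $\lambda H\sum_k\ln y_k=O(\epsilon^{-1}\lambda H\ln^2H)=O(B)$.

*Step 2: bounding $I_k$.* Let $C_1^k$ be the contribution of epoch $k$ to $C_1$. If arm $j$ makes a state weak, the definition of $U_j$ gives $U_j\le4F+2C_1^k$.

Suppose that $I_k>\theta C_1^k$. In the last weak state we then have $C_1^k<F/(\epsilon\theta)$, and so $U_j\le3F/(\epsilon\theta)$. Equivalently,
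$$\Gamma_j\ge12z_{kj}r^{1/4},\qquad\text{where } z_{kj}=\gamma_j/\eta_k,\quad\gamma_j=\epsilon\theta\Delta_j/36 .$$
Let $\Xi_{kj}$ be the largest $\sqrt r$ among states satisfying this inequality, or zero if there is none. We have shown that
$$I_k\le\theta C_1^k+\eta_kN_k\sum_{j\ne1}\Xi_{kj}.$$

The variable $\Xi_{kj}$ lies in $\{0\}\cup[1,\infty)$. By Lemma 7(a), $\Pr(\Xi_{kj}\ge y)\le(z_{kj}^2y)^{-q/2}$ for $y\ge1$. There are two cases.

- If $z_{kj}\le2$, its mean is $O(z_{kj}^{-2})$, and it exceeds $4z_{kj}^{-2}$ with probability at most $2^{-q}$.
- If $z_{kj}>2$, its mean is at most $2z_{kj}^{-q}$, and it is nonzero with probability at most $2^{-q}$.

Hence $\Xi_{kj}\preceq O(\min\{z_{kj}^{-2},z_{kj}^{-3}\})$, and
$$\sum_k\eta_kN_k\Xi_{kj}\preceq O\Big(\frac{K^2}{\gamma_j^2}\sum_kL_k\min\Big\{1,\frac{\eta_k}{\gamma_j}\Big\}\Big)=O\Big(\frac{K^2\lambda\ln^2(K/\gamma_j)}{\epsilon\gamma_j^2}\Big).$$
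Because $\kappa\ge\Delta_{\min}/K$, the sum over $j$ is $O((\epsilon/\theta)^2B)$. ■

**Proof (of Theorem 1).** Put $\omega^*=\sum_{k:a_k=1}\omega_k$. Lemma 6 bounds the overhead under suboptimal anchors, and Lemma 5 bounds the exempt surveys. Together they give
$$\overline{\mathcal R}\le(2+\epsilon)\sum_{i\ne1}\Delta_ix_i+O(m^3B)+\omega^*. \tag{7}$$

For the second bound, take $(w,C_\star,m)=(\Delta,C_1,1)$ and $\theta=\epsilon$. Insert Lemmas 5 and 8 into (7), and apply (3).

For the first bound, take $(\rho,C,K)$ and $\theta=\epsilon\kappa$. We have $\sum_ix_i\le T$. By Lemma 5, outside a negligible event $x$ is feasible for the program defining $P((1+O(\epsilon))C,T)$. Thus $\sum_i\Delta_ix_i\le(1+O(\epsilon))P(C,T)$.

Lemmas 6 and 8 each bound $\omega^*$, and together they give
$$\omega^*\le O(\epsilon)\min\{\Delta_{\min}T,\kappa C\}+O(\kappa^{-2}B+\lambda H\ln T).$$
By (1) the minimum is at most $P(C,T)$. Now (7) and (3) prove the high-probability bound. The same argument applied to $\mathbb Ex$, $\mathbb E\omega^*$ and $\mathbb EC$ proves the bound in expectation. ■

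## 5. Lower Bounds

The first result extends the two-arm construction of Agarwal et al. (2021) to every matrix and identifies its constant. Algorithms may know $T$.

**Theorem 9.** *Let $C=C(T)\to\infty$ be a deterministic budget. Suppose that an algorithm has expected regret $o(\min\{C,T\})$ on every fixed uncorrupted instance with a Condorcet winner. For every $M$ and $\alpha\in(0,1)$, some adversary makes at most $C$ flips, at most $Q(C,T)$ of which involve arm 1, and forces*
$$\mathcal R^T\ge(2-\alpha)\,Q(C,T)\quad\text{with probability }1-o(1).$$

**Proof.** Let $i$ attain the maximum defining $Q$. Put $n=\lfloor(1-\alpha/4)\min\{T,C/\rho_i\}\rfloor$ and $\zeta=\alpha\Delta_{\min}/(8K)$.

In the first $n$ rounds, for each $j\ne i$ with $M_{ji}\ge0$, the adversary flips a loss of $i$ to $j$ independently with probability $(M_{ji}+\zeta)/(M_{ji}+\frac12)$. The feedback then has the law of an uncorrupted matrix $M^{(i)}$. In this matrix $i$ beats these arms by margin $\zeta$, so it is the Condorcet winner.

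The expected number of flips is at most $n(\rho_i+K\zeta)\le(1-\alpha/8)C$. The expected number involving arm 1 is $n(\Delta_i+\zeta)\le(1-\alpha/8)Q$. The adversary stops before exceeding either budget. By Chebyshev's inequality this happens with probability $o(1)$.

There are finitely many matrices $M^{(i)}$. On each, the algorithm plays a pair other than $(i,i)$ only $o(n)$ times in expectation. By Markov's inequality, its regret on the attacked instance is at least $(2-o(1))\Delta_in$ with probability $1-o(1)$. ■

Since $Q=\kappa C$ for $C\le\Delta_{\min}T$, the coefficient $2\kappa$ of $C$ is optimal on every instance. So is the coefficient 2 of $C_1$. The next result concerns the additive term.

**Theorem 10.** *Fix $D\in(0,1/4]$. For $0<\Delta\le D^2/4$, there are two five-arm instances with $\Delta_{\min}=\Delta$ and $D/2\le\kappa\le2D$, each with an adversary satisfying $\mathbb EC=\Delta T$. In either of the following cases, an algorithm has $\mathbb E\mathcal R^T\ge\Delta T/16$ on one of the two.*

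*(a) The horizon satisfies $T\le D^3/(512\Delta^3)$.*

*(b) The algorithm has expected regret $O(H\ln T)$ uniformly over uncorrupted five-arm instances, $T\le\Delta^{-4+\alpha}$ for a fixed $\alpha\in(0,1)$, and $\Delta$ is sufficiently small.*

**Proof.** Put $y=\Delta/D$ and $n=\lfloor(16y)^{-2}\rfloor\ge D^2/(512\Delta^2)$. Define matrices $M^\pm(x)$ by
$$M_{34}=M_{45}=M_{53}=\tfrac12,\qquad M_{14}=M_{15}=M_{23}=M_{25}=D,$$
$$(M_{12},M_{13},M_{42})=\pm(x,y,y).$$
For $x>0$ the winner is arm 1 in $M^+(x)$ and arm 2 in $M^-(x)$. Gaps are measured from the respective winner.

The two instances are $M^\pm(\Delta)$. The loser among arms 1 and 2 has $\Delta_i/\rho_i=D/(1+D)$, and arms 3, 4, 5 have ratio at most $2D$. The adversary flips the winner's wins in the pair $\{1,2\}$ with probability $\Delta/(\frac12+\Delta)$. This uses $\Delta T$ flips in expectation and produces the feedback of $M^\pm(0)$.

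Put $x_T=1/(16\sqrt T)$, and consider the four feedback laws $M^\pm(0)$ and $M^\pm(x_T)$. Let $\Pr_0$ be the reference law with $M_{12}=M_{13}=M_{42}=0$. Stop when the pairs $\{1,3\}$ and $\{2,4\}$ have been played $n$ times in total, or at time $T$ if that comes first.

For $|z|\le1/4$, the divergence from $\mathrm{Bernoulli}(\frac12)$ to $\mathrm{Bernoulli}(\frac12+z)$ is at most $4z^2$. By the chain rule, the divergence of the stopped history from $\Pr_0$ to each of the four laws is at most $4ny^2+4Tx_T^2\le1/32$. By Pinsker's inequality, each total variation distance is at most $1/8$.

By the stopping time, one of the following events has occurred:

1. the pair $\{1,3\}$ was played at least $n/2$ times;
2. the pair $\{2,4\}$ was played at least $n/2$ times;
3. at least $T/2$ plays differed from $(1,1)$;
4. at least $T/2$ plays differed from $(2,2)$.

One of these events has $\Pr_0$-probability at least $1/4$, and hence probability at least $1/8$ under all four laws. If it is event 3 or 4, the expected regret on the attacked $M^+(\Delta)$ or $M^-(\Delta)$, respectively, is at least $\Delta T/16$.

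Suppose it is event 1; event 2 is symmetric. Arm 3 has gap $D$ in $M^-(x)$. So the expected regret is at least $Dn/16$ both on the attacked $M^-(\Delta)$ and on the uncorrupted $M^-(x_T)$.

In case (a), $Dn\ge\Delta T$, which proves the claim. In case (b), the instance $M^-(x_T)$ has $H=16\sqrt T+1/y+2/D$. Thus $H\ln T=o(n)$ as $\Delta\to0$, so events 1 and 2 are ruled out. ■

To interpret this, suppose that $\mathbb E\mathcal R^T\le A\kappa\,\mathbb EC+E$ for a constant $A\ge1$ and a remainder $E$. Taking $D=1/(64A)$ gives $E\ge\Delta T/32$.

At the largest horizon allowed in (a), $E$ must be at least of order $\Delta^{-2}$. On these instances $K$ and $\kappa$ are of constant order, and $H\ln T$ is of order $\Delta^{-1}\ln(1/\Delta)$. So the exponent of the gaps in $B$ cannot be lowered.

By (b), an algorithm with the expected guarantee of Theorem 2, or that of Saha and Gaillard, needs $E$ of order at least $\Delta^{-3+\alpha}$. It therefore cannot also satisfy Theorem 1.

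## 6. Conclusion

The price of corruption in Condorcet dueling bandits is determined by the total margins of defeat. One flip is worth $2\kappa$ units of regret, and an algorithm can approach this price on all instances at once. Separately, the high-probability bound of Agarwal et al. (2021) holds without its factor $K^2/\Delta_{\min}$ and without its additive term.

Three questions remain open here. When $C>\Delta_{\min}T$, our upper and lower bounds can differ by up to a factor of two. We do not claim that the powers of $K$, $\kappa$ and $\epsilon$ in the additive term are optimal. Finally, our logarithmic term keeps the coefficient $O(H)$, which can exceed the instance-optimal constant of Komiyama et al. (2015).

## Appendix A. Concentration Inequalities

We use two standard facts. If $\mathbb E\xi=0$ and $|\xi|\le1$, then $\mathbb Ee^\xi\le e^{\mathbb E\xi^2}$. Ville's inequality states that a nonnegative supermartingale $(\Psi_t)$ satisfies $\Pr(\sup_t\Psi_t\ge x)\le\mathbb E\Psi_0/x$.

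**Lemma 11.** *Let $V_t,G_t\ge0$ and $D_t$ be bounded adapted processes, with $D_t$ nondecreasing and $1\le D_0\le D_T\le D_0+T$. Let $b_t\ge0$ be predictable, let $\Lambda>0$, and let $\xi_t$ be martingale differences with*
$$|\xi_t|\le V_{t-1}/\Lambda,\qquad\mathbb E_t\xi_t^2\le b_tV_{t-1}/\Lambda .$$
*Suppose that $V_t+G_t\le D_t+\sum_{n\le t}(\xi_n-b_n)$ for $0\le t\le T$. Then $\mathbb EG_T\le\mathbb ED_T$, and*
$$\Pr\big(G_T>(1+\epsilon)D_T\big)\le(2+\log_2(T+1))\,e^{-\epsilon\Lambda/4}.$$

**Proof.** Taking expectations gives the first claim.

For the second, consider $d=2^iD_0$ with $0\le i\le\lceil\log_2(T+1)\rceil$. Let $\sigma_d$ be the first time that $V_t>2d$, and put $\theta=\Lambda/(2d)$. For $t\le\sigma_d$ we have $|\theta\xi_t|\le1$ and $\mathbb E_te^{\theta\xi_t}\le e^{\theta b_t}$. By Ville's inequality, except with probability $e^{-\epsilon\Lambda/4}$,
$$\sum_{n\le t\wedge\sigma_d}(\xi_n-b_n)\le\epsilon d/2\quad\text{for all }t\le T .$$
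Suppose this holds for every $d$, and choose $d$ with $d/2<D_T\le d$. If $\sigma_d\le T$, then $2d<V_{\sigma_d}\le d+\epsilon d/2$, which is impossible. Hence $G_T\le D_T+\epsilon d/2\le(1+\epsilon)D_T$. ■

## Appendix B. Proofs

### B.1. Proof of Lemma 7

Drop the index $j$, and use primes for values after an audit round. By (4), $U'\ge(1-1/s)U+\Delta+\xi=U(1+h+y)$, where
$$h=\frac\Delta U-\frac1s=\frac{\Gamma-1}s,\qquad y=\frac\xi U .$$
We have $U\ge W\ge\lambda$ and $s\ge\lambda$. With (2), this gives $|h|,|y|\le1/\lambda$, $\mathbb E_ty=0$ and $\mathbb E_ty^2\le1/(4\lambda s)$.

For $q=\lambda/4\ge25$ and $|x|\le2/\lambda$, Taylor's theorem gives $(1+x)^{-q}\le1-qx+q^2x^2$. Also $q^2h^2\le q(\Gamma+1)/(4s)$. Therefore
$$\mathbb E_t\Gamma'^q\le\Gamma^qe^{q/s}\Big(1+\frac qs\Big[1-\Gamma+\frac{\Gamma+1}4+\frac1{16}\Big]\Big)\le\Gamma^q\exp\Big(\frac qs\Big[3-\frac{3\Gamma}4\Big]\Big).$$
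Recall that $q/s\le1/4$. The exponential is at most $1-q/s$ if $\Gamma\ge8$, and at most $1+6q/s$ otherwise. Since $7\cdot8^q\le9^q$, the variable $\Psi=(\Gamma/9)^q$ satisfies
$$\mathbb E_t\Psi'\le(1-q/s)\Psi+q/s. \tag{8}$$
Set $\Psi=0$ after the final state, which preserves (8). Initially $\Psi\le1$, so $\mathbb E\Psi\le1$ at every step.

Fix $r_0\ge1$. Over the steps between states with $r\in[r_0,2r_0]$, the terms $q/s$ sum to at most $q$. Adding the remaining such terms to $\Psi$ gives a nonnegative supermartingale on this range. Ville's inequality yields
$$\Pr\big(\Gamma\ge x\text{ in some state with }r\in[r_0,2r_0]\big)\le(1+q)(9/x)^q\le(11/x)^q. \tag{9}$$

For (a), sum (9) over the ranges $[2^ir_0,2^{i+1}r_0]$. The total is at most
$$(zr_0^{1/4})^{-q}\,(11/12)^q\sum_{i\ge0}2^{-iq/4}\le(zr_0^{1/4})^{-q}.$$

For (b), note that $\sum1/s\le1+\ln r_k$ over the audit rounds. By (9), $\Gamma\le22$ throughout the audit except with probability $O(2^{-q}\ln T)$. This proves the high-probability claim. For the expectation, summing (8) over the rounds played gives $\mathbb E\sum\Psi/s\le1+\mathbb E\sum1/s$. Now use $\Gamma^2\le81(1+\Psi)$. ■

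### B.2. Proof of Theorem 2

Fix a round $t$. Write $\beta=\beta_t$, $g=\ell-b$ and $A_t=\frac\lambda\beta\sum_{i\ne1}\sqrt{p_i}\le1$. Since $\pi_i\ge p_i/2+\lambda/s\ge\lambda\sqrt{2p_i}/\beta$ and $\beta\ge2\lambda$, we have
$$b_i\le1,\qquad\sqrt{p_i}\,|\ell_i|\le\frac{\beta}{2\sqrt2\lambda},\qquad\sqrt{p_i}\,|g_i|\le\frac\beta2,\qquad\mathbb E_t\ell_i^2=\frac{1-p_i}{4\pi_i}. \tag{10}$$

*Step 1: the potential.* Let $\Phi_t(S)$ be the minimum of $\langle y,S\rangle-\beta_t\psi(y)$ over the simplex. The optimality condition for $p$ gives $S_i^{t-1}=\nu+\beta/\sqrt{p_i}$ for some scalar $\nu$. Subtracting $\nu$ and minimizing each coordinate over $y_i\ge0$ gives
$$\Phi_t(S^{t-1}+g)\ge\nu+2\beta-\sum_i\frac{\beta^2}{\beta/\sqrt{p_i}+g_i},$$
with equality when $g$ is replaced by $0$. Since $1/(1+z)\le1-z+2z^2$ for $z\ge-1/2$,
$$\Phi_t(S^t)\ge\Phi_t(S^{t-1})+\langle p,g\rangle-\frac2\beta\sum_ip_i^{3/2}g_i^2 .$$
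Moreover, $\Phi_{t+1}(S^t)\ge\Phi_t(S^t)-(\beta_{t+1}-\beta_t)\psi(p^{t+1})\ge\Phi_t(S^t)-2A_{t+1}$.

Define $V_t=S_1^t-\Phi_{t+1}(S^t)$. Then $V_0=O(K\lambda)$, and
$$V_{t-1}=\beta\Big(\frac1{\sqrt{p_1}}-2+\sum_i\sqrt{p_i}\Big)\ge\beta\Big(\frac{(1-\sqrt{p_1})^2}{\sqrt{p_1}}+\sqrt{1-p_1}\Big)\ge\frac\beta4\sqrt{\frac{1-p_1}{p_1}}. \tag{11}$$
The last step keeps the first summand if $p_1<1/4$, and the second otherwise.

Put $h=\frac4\beta\sum_ip_i^{3/2}\ell_i^2$. Using (10) and $\sqrt{1-p_1}\le\sum_{i\ne1}\sqrt{p_i}$, we get
$$\langle p,b\rangle\le3A_t,\qquad \mathbb E_th\le A_t,\qquad \frac2\beta\sum_ip_i^{3/2}g_i^2\le h+\langle p,b\rangle .$$
Hence
$$V_t-V_{t-1}\le\ell_1-\langle p,\ell\rangle+h-b_1+6A_t+2A_{t+1}. \tag{12}$$

*Step 2: the noise.* Let $d=\sum_{j\ne1}p_j(\widetilde Z^t_{j1}-Z^t_{j1})$. Then $|d|\le1-p_1$, and $d=0$ unless a comparison of arm 1 is flipped. Put
$$\zeta=\ell_1-\langle p,\ell\rangle+h-d,\qquad \xi_t=\zeta-\mathbb E_t\zeta .$$
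Antisymmetry of $X^t$ gives $\mathbb E_t\langle p,\ell\rangle=0$. Also $\mathbb E_t[\ell_1-d]=-\langle p,\Delta\rangle$. Thus $\mathbb E_t\zeta\le-\langle p,\Delta\rangle+A_t$.

At most one coordinate of $\ell$ is nonzero. So (10) gives $h\le|\langle p,\ell\rangle|\le1$ and $\mathbb E_t\langle p,\ell\rangle^2\le\frac12\sum_ip_i(1-p_i)\le1-p_1$. In particular, $|\zeta|\le|\ell_1|+2|\langle p,\ell\rangle|+|d|$. By (11) and $p_1\le2\pi_1$,
$$\mathbb E_t\xi_t^2\le\frac{16(1-p_1)}{\pi_1}\le\frac{100\,b_1V_{t-1}}\lambda .$$
If $p_1>1/2$, then $|\ell_1|\le2$. Otherwise, (10) and (11) give $|\ell_1|\le2V_{t-1}/\lambda$. In both cases $|\xi_t|\le4V_{t-1}/\lambda+10\le100(V_{t-1}+\lambda)/\lambda$.

*Step 3: summation.* Let $c(t)\le\min\{t,C_1\}$ count the rounds up to $t$ in which a comparison of arm 1 is flipped. Summing (12) gives
$$V_t+\sum_{n\le t}\langle p^n,\Delta\rangle\le V_0+2+c(t)+9\sum_{n\le t}A_n+\sum_{n\le t}(\xi_n-b_1^n).$$
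By AM–GM, $9A_n\le\epsilon\langle p^n,\Delta\rangle+21\lambda H/(\epsilon n)$. Also $K\le H$. So Lemma 11 applies to $V_t+\lambda$ with $\Lambda=\lambda/100$ and
$$G_t=(1-\epsilon)\sum_{n\le t}\langle p^n,\Delta\rangle,\qquad D_t=D_0+c(t),\qquad D_0=O(\epsilon^{-1}\lambda H\ln T).$$
It yields $\sum_t\langle p^t,\Delta\rangle\preceq(1+O(\epsilon))C_1+O(\epsilon^{-1}\lambda H\ln T)$.

Finally, $\pi_i\le p_i+\lambda/s$ gives $\overline{\mathcal R}\le2\sum_t\langle p^t,\Delta\rangle+O(K\lambda\ln T)$. Applying (3) completes the proof. ■
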